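# Complete-Data Spaces at Isolated Boundary and Singular Maxima: A Sharp Comparison for Subanalytic Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a regular interior maximum, reducing the complete data cannot slow an expectation-maximization (EM) algorithm. We prove that this remains true at isolated maxima that lie on a boundary, have singular information, or involve a nonsmooth penalty. We assume exact M-steps that stay near the maximum, a subanalytic objective, and "tame" hidden data, a class that includes finite labels, Poisson counts and regular exponential families with subanalytic parameters. Speed means the worst-case asymptotic rate of the objective, with superlinear rates regarded as equal.

In this setting we give a necessary and sufficient condition for one complete-data space to be no slower than another under every admissible penalty. Fisher information alone does not decide the comparison. At a boundary, the space with less information can need almost twice as many iterations, and the factor two is sharp. For positron-emission tomography (PET) with a unique estimate and attenuation in every voxel, we prove that the ML-IB algorithm is strictly faster in the worst case than ML-IA.

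## I. INTRODUCTION

A maximum-likelihood (ML) problem has many EM algorithms [2], one for each choice of complete data. Fessler [1] showed that discarding extraneous complete data cannot increase the root-convergence factor. His theorem requires an interior estimate, a differentiable EM map and positive definite observed information. It therefore does not cover the PET algorithms of Politte and Snyder [3] that motivated it, since reconstructed images usually have zero voxels. He treated one voxel separately, and asked whether a space with larger Fisher information can ever converge faster to a boundary estimate.

The regular comparison was developed further by Fessler, Clinthorne and Rogers [4], extended to randomized reductions by Fessler and Hero [5], and used as a design principle by Meng and van Dyk [6]. Kunstner, Kumar and Schmidt [7] obtained non-asymptotic bounds in terms of missing information for exponential families. Douc and Le Corff [8] allow constraints, but assume a smooth nondegenerate surrogate, and their lower bounds require a relatively interior limit.

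Irregular problems have also been studied one algorithm at a time. There are results on EM in definable models [9], EM for over-specified mixtures [10], Bregman methods at a boundary [11], and exact rates of alternating projections [12]. To order two algorithms in general, however, one needs matching upper and lower bounds, including their constants. We know of no earlier general comparison at boundary or singular maxima.

This paper gives one for isolated maxima of subanalytic objectives with tame hidden data. Near such a maximum the missing information has a Gaussian part and a Poisson part, and Fisher information records only one combination of the two. Theorem 1 computes the worst-case rate from both. Theorem 2, the main result, characterizes the resulting order on complete-data spaces and shows that nested spaces obey it. Theorem 3 answers Fessler's question affirmatively and finds the largest possible reversal. Section III applies these results to PET.

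## II. THEORY

### A. Setting

Let $L(\theta)$ be the log-likelihood of an observation $Y=y$, with $\theta\in\Theta\subset\mathbb R^n$. We maximize $\Phi=L-P$, where the penalty $P$ has values in $(-\infty,\infty]$ and may be zero. Fix a local maximizer $\theta^*$ that is not an isolated point of $\Theta$, and let
$$F(\theta)\triangleq\Phi(\theta^*)-\Phi(\theta).$$
For complete data $X$, let $D(\theta,\theta')$ be the Kullback–Leibler divergence of the law of $X$ given $Y=y$ under $\theta$ from the same law under $\theta'$. In the proximal form of Chrétien and Hero [13], the E-step and M-step together read
$$\theta^{i+1}\in G(\theta^i),\qquad G(\theta)\triangleq\arg\min_{\theta'\in\Theta}\{F(\theta')+D(\theta,\theta')\}.\tag{1}$$
Ties may be broken arbitrarily. Every step satisfies $F(\theta')+D(\theta,\theta')\le F(\theta)$.

"Subanalytic" will mean globally subanalytic. This class contains semialgebraic functions and restrictions of analytic functions to compact boxes. We use the following standard facts [14], [15].

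**Subanalytic Facts:** *(i) Sets and functions defined from subanalytic ones by first-order formulas, including suprema and infima, are subanalytic. (ii) (Curve selection.) Every accumulation point of a subanalytic set is the endpoint of a continuous subanalytic curve in that set. (iii) For small $s>0$, a subanalytic function $\varphi(s)$ either vanishes identically, or is differentiable with $\varphi(s)\sim cs^\nu$ and $s\dot\varphi(s)/\varphi(s)\to\nu$, where $c\ne0$ and $\nu$ is rational.*

An *arc* is a continuous subanalytic curve $\theta(s)\in\Theta\setminus\{\theta^*\}$ that tends to $\theta^*$ as $s\downarrow0$. Let
$$d(u,v)\triangleq u\log(u/v)-u+v,$$
with $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. The letters $c,C,\alpha$ denote positive constants that may change from line to line, with $\alpha\le1$.

Our assumptions concern a small compact subanalytic neighborhood $\Theta_0$ of $\theta^*$ in $\Theta$.

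**(A1)** On $\Theta_0$, $F$ is continuous, subanalytic, and positive except at $\theta^*$.

**(A2)** $G(\theta^*)=\{\theta^*\}$, and the sets $G(\theta)$ are nonempty and shrink to $\theta^*$ as $\theta\to\theta^*$.

**(A3)** $X$ is *tame*. This means that its conditional law is continuous in total variation on $\Theta_0$, and that
$$D(\theta,\theta')=\bigl[1+O(\|\theta-\theta^*\|^\alpha+\|\theta'-\theta^*\|^\alpha)\bigr]D_0(\theta,\theta'),$$
$$D_0(\theta,\theta')\triangleq\sum_k d\bigl(q_k(\theta),q_k(\theta')\bigr)+\|\mu(\theta)-\mu(\theta')\|^2,\tag{2}$$
for finitely many continuous subanalytic functions $q_k\ge0$ and $\mu_l$ that vanish at $\theta^*$.

Given (A1) and (A3), assumption (A2) is automatic when $\{F\le\epsilon\}\subset\Theta_0$ for some $\epsilon>0$. Indeed, $D(\theta,\cdot)$ is lower semicontinuous and EM does not increase $F$. Assumption (A3) can be checked as follows.

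**Lemma 1:** *Suppose that the conditional law of $X$ is a finite product of factors, each of which is (i) a law on a finite set, with zero probabilities allowed, (ii) a Poisson law, with zero mean allowed, or (iii) a member of a family with parameter $\psi$ whose divergence is $C^3$ near $(\psi(\theta^*),\psi(\theta^*))$ and has a positive definite Hessian $J$ there in its second argument. If the probabilities, means and parameters $\psi$ are continuous subanalytic functions of $\theta$, then $X$ is tame.*

*Proof:* Continuity in total variation is clear, using Pinsker's inequality for (iii). Divergences add over factors, and factors of types (i) and (ii) contribute terms $d(p(\theta),p(\theta'))$. If $p^*=p(\theta^*)=0$, take $p$ as one of the $q_k$. Otherwise use
$$d(u,v)=[1+O(|u-p^*|+|v-p^*|)]\,(u-v)^2/(2p^*)$$
and take $(p-p^*)/\sqrt{2p^*}$ as a component of $\mu$. For type (iii), Taylor's formula likewise gives the components $(J/2)^{1/2}(\psi(\theta)-\psi(\theta^*))$. The errors have the required form because continuous subanalytic functions are Hölder at $\theta^*$, by Facts (i) and (iii). ∎

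Type (iii) includes minimal exponential families at interior natural parameters. The map $\theta\mapsto\psi$ may be singular.

### B. The rate of one algorithm

Define
$$S\triangleq\sum_kq_k,\qquad N\triangleq\|\mu\|^2,\qquad R\triangleq2S+N.$$
For finite hidden data, $S(\theta)$ is the conditional probability of the configurations that are impossible under $\theta^*$. The split into Poisson and Gaussian parts is in the spirit of Le Cam's infinitely divisible experiments [16].

The function $s\mapsto\max\{R(\theta):\theta\in\Theta_0,\ F(\theta)\le s\}$ is subanalytic and tends to zero. If it vanishes for small $s$, set $\gamma=2$ and $\kappa=0$. Otherwise it is asymptotic to $\kappa s^\gamma$, with $\kappa>0$ and rational $\gamma>0$. In both cases
$$\limsup_{\theta\to\theta^*}R/F^\gamma=\kappa.\tag{3}$$

For $\theta\neq\theta^*$, let $\omega(\theta)$ be the positive root of
$$\omega R+\omega^2S=F,\tag{4}$$
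with $\omega=\infty$ if $R=0$. Put
$$w\triangleq\liminf_{\theta\to\theta^*}\omega(\theta),\qquad\rho\triangleq(1+w)^{-2}.$$
Since $S\le R/2$,
$$\omega\le F/R\le\omega+\omega^2/2.\tag{5}$$
Thus $\rho=0$, $0<\rho<1$ or $\rho=1$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$.

A subscript $i$ will denote evaluation at $\theta^i$, and a prime evaluation at $\theta'$.

**Theorem 1:** *If (A1)–(A3) hold, then every EM sequence started sufficiently near $\theta^*$ converges to $\theta^*$. The EM sequences converging to $\theta^*$ satisfy the following, with $0/0=0$.*

*(a) If $\gamma\ge1$, then $\lim F_{i+1}/F_i$ exists for each sequence, and its supremum over sequences is $\rho$.*

*(b) If $\gamma<1$, then $\lim iF_i^{1-\gamma}$ exists for each sequence, and its supremum over sequences is*
$$K\triangleq\frac{\gamma^2\kappa}{2(1-\gamma)}.$$

*Each supremum is approached, to any given accuracy, from a relatively open set of starting points having $\theta^*$ in its closure.*

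At a regular interior maximum, $S=0$ and $w=\min_v v^T\mathbf Lv/v^T\mathbf Hv$, where $\mathbf L$ and $\mathbf H$ are the observed and missing information matrices. Then $\sqrt\rho$ is the spectral radius of $\mathbf I-(\mathbf H+\mathbf L)^{-1}\mathbf L$, the factor used in [1].

The proof needs two inequalities and a lemma. First, Facts (i) and (iii) give $\|\theta-\theta^*\|\le CF^\alpha$. Hence, near $\theta^*$,
$$D(\theta,\theta')=[1+O(F^\alpha)]D_0(\theta,\theta')\quad\text{whenever }F'\le F.\tag{6}$$
Second,
$$D_0(\theta,\theta')\ge d(S,S')+(\sqrt N-\sqrt{N'})^2\ge(\sqrt R-\sqrt{R'})_+^2.\tag{7}$$
The left inequality follows from the log-sum and triangle inequalities. The right one holds for any nonnegative numbers $S,S',N,N'$. It follows from $d(u,v)\ge2(\sqrt u-\sqrt v)_+^2$ and from $\|z\|-\|z'\|\le\|(z-z')_+\|$, applied to $z=(\sqrt{2S},\sqrt N)$.

The lemma supplies trial points for the M-step. It takes the place of a linearization of $G$.

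**Lemma 2:** *Assume (A1) and (A3), and fix $t_0\in(0,1)$ and $\eta>0$. There are $C,\alpha$ such that, for every $\theta\ne\theta^*$ near $\theta^*$ and every $t\in[t_0,1]$, some $\theta_t\in\Theta_0$ satisfies $F(\theta_t)=tF(\theta)$ and*
$$D(\theta,\theta_t)\le C(1-t)^2R.\tag{8}$$
*If $R\ge\eta F^\gamma$ at $\theta$, then $\theta_t$ can be chosen so that also*
$$D(\theta,\theta_t)\le S\,d(1,t^\gamma)+N(1-t^{\gamma/2})^2+CF^\alpha(1-t)^2R.\tag{9}$$

*Proof:* Let $E(\theta)\in[0,\infty]$ be the infimum of the numbers $e\geq0$ with the following property: for every $t\in[t_0,1]$ there is $\theta'\in\Theta_0$ with $F'=tF$ and
$$\sum_k\frac{(q_k'-t^\gamma q_k)^2}{q_k'}+\|\mu'-t^{\gamma/2}\mu\|^2\le e^2(1-t)^2R.\tag{10}$$
Here $0/0=0$, and a positive number divided by zero is infinite. Since $\gamma$ is rational, $E$ is subanalytic.

Take any arc. By Fact (iii) we may parametrize it so that $F(\theta(s))=s$. We try $\theta'=\theta(ts)$. Let $\varphi(s)\sim cs^\nu$ be one of the $q_k$ or $\mu_l$ that does not vanish on the arc, and put $\beta=\gamma$ or $\beta=\gamma/2$ respectively. Integrating $\dot\varphi/\varphi$ gives $\varphi(ts)=t^{\nu+o(1)}\varphi(s)$, uniformly in $t$. Therefore $\varphi(ts)/\varphi(s)$ is bounded away from zero, and
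$$|\varphi(ts)-t^\beta\varphi(s)|\le C\,(|\nu-\beta|+o(1))\,(1-t)\,|\varphi(s)|,$$
with $C$ depending on the arc. So $E$ is bounded along the arc as $s\downarrow0$.

Suppose in addition that the arc lies in $\Omega=\{R\ge\eta F^\gamma\}$. By (3), $R\asymp s^\gamma$, so $\nu\ge\beta$ for every component. Components with $\nu>\beta$ contribute $o(R)$ to $R$. The last display then shows that $E\to0$ along the arc.

These conclusions are uniform. If $E$ were unbounded near $\theta^*$, curve selection in $\{(\theta,z):\theta\ne\theta^*,\ z>0,\ E(\theta)\ge1/z\}$ would give an arc on which $E\to\infty$. Likewise, curve selection shows that $E\to0$ as $\theta\to\theta^*$ in $\Omega$. Fact (iii), applied to $\sup\{E(\theta):\theta\in\Omega,\ 0<F\le s\}$, improves this to $E\le CF^\alpha$. Thus (10) can be met with $e=C$ near $\theta^*$, and with $e=CF^\alpha$ in $\Omega$.

It remains to bound $D_0$. With $\bar u=t^\gamma u$, the inequality $\log x\le x-1$ gives
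$$d(u,v)-d(u,\bar u)\le t^{-\gamma}\frac{(\bar u-v)^2}{v}+(t^{-\gamma}-1)(\bar u-v).$$
By (10) and the Cauchy–Schwarz inequality, $\sum_k(t^\gamma q_k-q_k')_+\le e(1-t)\sqrt{RS}$. Also,
$$\|\mu-\mu'\|\le(1-t^{\gamma/2})\sqrt N+e(1-t)\sqrt R.$$
Together these give
$$D_0(\theta,\theta')\le S\,d(1,t^\gamma)+N(1-t^{\gamma/2})^2+C(e+e^2)(1-t)^2R.$$
The first two terms are at most $C(1-t)^2R$, so (6) yields (8) and (9). ∎

The idea of the next proof is that a sequence cannot escape from a slow direction. This parallels the monotonicity of the Rayleigh quotient in the power method. Correcting an almost monotone ratio by a small power is a device used for gradient flows by Kurdyka, Mostowski and Parusiński [17].

*Proof of Theorem 1:* For small $\epsilon$, the set $\{\theta\in\Theta_0:F\le\epsilon\}$ is invariant, by (A1) and (A2). A sequence that reaches $\theta^*$ stays there and has limit zero in (a) and (b), so assume $F_i>0$. Use (8) in (1), with $t_0=1/2$ and $1-t=\min\{1/2,F/(2CR)\}$. This gives
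$$F_i-F_{i+1}\ge cF_i\min\{1,F_i/R_i\}.\tag{11}$$
Since $R$ is bounded, $F_i\to0$, and so $\theta^i\to\theta^*$.

**Case 1: $\gamma\ge1$ and $\omega_i\to\infty$.** This includes every sequence when $\gamma>1$. By (5), $R_i/F_i\to0$. By (8), $F_{i+1}\le t_0F_i+C(t_0)R_i$ eventually, for each $t_0$. Hence $F_{i+1}/F_i\to0$.

**Case 2: $\gamma=1$ and $\liminf\omega_i<\infty$.** Fix $W$. Consider a step $\theta\to\theta'$ with $\omega=\omega(\theta)\le W$ and $F$ small. By (3) and (5), $F\asymp R$. With $\xi=1/(1+\omega)$, equation (4) reads
$$F=(\xi^{-2}-1)S+(\xi^{-1}-1)N.$$
Compare $\theta'$ with the trial point for $t=\xi^2$. By (6), (7) and (9),
$$F'+d(S,S')+(\sqrt N-\sqrt{N'})^2\le-S\log\xi^2+(1-\xi)N+CF^{1+\alpha}.$$
This rearranges to
$$[F'-\omega R'-\omega^2S']+d(S,S'/\xi^2)+\xi\bigl(\sqrt N-\sqrt{N'}/\xi\bigr)^2\le CF^{1+\alpha}.\tag{12}$$

The bracket is at least $-CR'$. By (7), the other two terms sum to at least $\xi(\sqrt R-\sqrt{R'}/\xi)_+^2$. Hence $\sqrt R\le C\sqrt{R'}+o(\sqrt R)$, and so $R'\ge cF$. In particular $\omega'$ is finite, and the bracket equals
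$$(\omega'-\omega)\bigl(R'+(\omega+\omega')S'\bigr).$$
Now (12) gives $\omega'\le\omega+CF^\alpha$.

By (3) and (11), $F_i$ decreases geometrically. So if $\omega_j\le W-1$ and $F_j$ is small enough, induction shows that $\omega_i\le W$ for all $i\ge j$. Such $W$ and $j$ exist in the present case. The upward increments of $\omega_i$ are summable, so $\omega_i$ has a limit satisfying
$$w\le\omega_\infty\le\omega_j+CF_j^\alpha.\tag{13}$$

Since $R'\le CF$, the bracket in (12) is now $o(F)$. Using $d(u,v)\ge(\sqrt u-\sqrt v)^2$, we obtain $S'=\xi^2S+o(F)$ and $N'=\xi^2N+o(F)$. Therefore
$$F'=\omega R'+\omega^2S'+o(F)=\xi^2F+o(F),$$
and $F_{i+1}/F_i\to(1+\omega_\infty)^{-2}\le\rho$. By (13), the limit is arbitrarily close to $\rho$ for starting points in the relatively open sets $\{\omega<w+\epsilon,\ 0<F<\epsilon\}$. This proves (a).

For (b), write $h=\sqrt{R/F^\gamma}$ and $T=F^{\gamma-1}$.

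**Case 3: $\gamma<1$ and $h_i\to0$.** By convexity and (11),
$$T_{i+1}-T_i\ge(1-\gamma)T_i(1-F_{i+1}/F_i)\ge c\min\{T_i,h_i^{-2}\}\to\infty.$$
Hence $iF_i^{1-\gamma}=i/T_i\to0$.

**Case 4: $\gamma<1$ and $\limsup h_i>0$.** We first show that $h_i$ converges. Fix $\eta\in(0,\kappa)$, and consider a step with $h^2\ge\eta$ and $F$ small. Put $\Delta=(1-\sqrt{R'/R})_+$. By (6) and (7),
$$R\Delta^2\le(1+CF^\alpha)D(\theta,\theta')\le2F,\tag{14}$$
so $\Delta\le CF^{(1-\gamma)/2}$. It follows that
$$2\kappa(F')^\gamma\ge R'\ge R/2\ge\eta F^\gamma/2.$$
Thus $F'/F\ge t_0\triangleq(\eta/4\kappa)^{1/\gamma}$. Apply Lemma 2 with this $t_0$, and decrease $\alpha$ so that $\Delta\le F^\alpha$. In terms of $\delta=1-t^{\gamma/2}$, inequality (9) gives
$$D(\theta,\theta_t)\le R\delta^2(1+C\delta+CF^\alpha).\tag{15}$$

Choose $t=F'/F$. The points $\theta'$ and $\theta_t$ then have the same objective value, so $D(\theta,\theta')\le D(\theta,\theta_t)$. If $\delta\le F^\alpha$, then (14) and (15) give $\Delta\le(1+CF^\alpha)\delta$. If $\delta>F^\alpha$, the same bound holds because $\Delta\le F^\alpha$. Consequently
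$$\log\frac{h'}h\ge\log\frac{1-\Delta}{1-\delta}\ge-CF^\alpha(1-t)\ge-C_1\bigl(F^\alpha-(F')^\alpha\bigr).$$
So $\log h-C_1F^\alpha$ does not decrease at this step.

If $h_j^2\ge2\eta$ and $F_j$ is small enough, induction now gives $h_i^2\ge\eta$ for all $i\ge j$. Such $\eta$ and $j$ exist in the present case. From then on $\log h_i$ is a sum of two bounded monotone sequences. Hence
$$\sum_{i\ge j}|\log(h_{i+1}/h_i)|<\infty,\qquad h_je^{-C_1F_j^\alpha}\le h_\infty\le\sqrt\kappa.\tag{16}$$

We next count iterations, discarding those before $j$. Define
$$\delta_i=\frac{F_i}{\gamma R_i}=\frac1{\gamma h_i^2T_i},\qquad u_i=\frac{\gamma}{2\delta_i}\log\frac{F_i}{F_{i+1}},\qquad v_i=\frac1{2\delta_i}\log\frac{R_i}{R_{i+1}},$$
and let $v_i^+=\max\{v_i,0\}$. Then $\delta_i\to0$, $u_i\ge0$, and $\delta_i(u_i-v_i)=\log(h_{i+1}/h_i)$. Since $\Delta_i\to0$, we have $\Delta_i=(1+o(1))\delta_iv_i^+$ and $\delta_iu_i\to0$. Therefore
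$$T_{i+1}-T_i=(1+o(1))\,\frac{2(1-\gamma)}{\gamma^2h_\infty^2}\,u_i.\tag{17}$$
Let $Z_k=\sum_{i<k}u_i$, so that $Z_k\asymp T_k\to\infty$. By (16) and Kronecker's lemma,
$$\sum_{i<k}|u_i-v_i|\le C\sum_{i<k}T_i\,|\log(h_{i+1}/h_i)|=o(Z_k).\tag{18}$$

The trial point in (15) with $\delta=\delta_i$ gives
$$F_i-F_{i+1}-D(\theta^i,\theta^{i+1})\ge(1-o(1))R_i\delta_i^2.$$
On the other hand, $F_i-F_{i+1}\le F_i\log(F_i/F_{i+1})=2R_i\delta_i^2u_i$. With (14), these imply
$$2u_i\ge(1-o(1))\bigl(1+(v_i^+)^2\bigr).$$
Hence $k=O(Z_k)$ and $(1-v_i^+)^2\le2|u_i-v_i|+o(u_i)$. Summing, and using (18) and the Cauchy–Schwarz inequality, we get $\sum_{i<k}|1-v_i^+|=o(Z_k)$. Since $|u_i-v_i^+|\le|u_i-v_i|$, it follows that $Z_k\sim k$.

Now (17) yields
$$kF_k^{1-\gamma}\to\frac{\gamma^2h_\infty^2}{2(1-\gamma)}\le K.$$
By (16), the limit is arbitrarily close to $K$ for starting points in the relatively open sets $\{h^2>\kappa-\epsilon,\ 0<F<\epsilon\}$. ∎

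### C. Comparing two complete-data spaces

Theorem 1 identifies the worst-case number of iterations needed to reach $F\le\epsilon$. Define
$$n(\epsilon)\triangleq\begin{cases}0,&\gamma>1,\\ \log(1/\epsilon)/\log(1/\rho),&\gamma=1,\\ K\epsilon^{\gamma-1},&\gamma<1.\end{cases}$$
When $\gamma\le1$, the count for each sequence converging to $\theta^*$, divided by $n(\epsilon)$, has a limit as $\epsilon\to0$. The supremum of these limits is one. When $\gamma>1$, every count is $o(\log(1/\epsilon))$. As with root-convergence factors, we do not distinguish among such superlinear rates.

Let algorithms A and B use complete data $X_A$ and $X_B$. We call B *no slower* than A if $n_B\le(1+o(1))n_A$, and *strictly faster* if $n_A>0$ and $\lim n_B/n_A<1$. A penalty is *admissible* if (A1) and (A2) hold for both algorithms.

For $0<\tau\le1$, consider the condition
$$R_B\le(\tau+o(1))R_A\quad\text{and}\quad S_B\le\tau S_A+o(1)R_A\qquad(\theta\to\theta^*).\tag{C$_\tau$}$$
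It does not involve the objective. It is equivalent to
$$R_B+zS_B\le(\tau+o(1))(R_A+zS_A)\quad\text{for each fixed }z>0.\tag{19}$$
One direction is immediate. For the other, let $z\to0$ and $z\to\infty$, and use $S_A\le R_A/2$.

Fisher information may be infinite at $\theta^*$, so we compare it at nearby points. The conditional Fisher information along an arc is
$$I(s)\triangleq\limsup_{\sigma\to0}\,2\sigma^{-2}D(\theta(s),\theta(s+\sigma)).$$
Where the model is regular, this equals $\dot\theta^T\mathbf H\dot\theta$. We say that A has *at least as much Fisher information* as B if, on every arc, $I_B(s)\le I_A(s)$ for small $s$.

**Lemma 3:** *Let $X_A$ and $X_B$ be tame. (i) If $D_B\le(\tau+o(1))D_A$ as $\theta,\theta'\to\theta^*$, then $(\mathrm C_\tau)$ holds. (ii) If A has at least as much Fisher information as B, then $R_B\le(1+o(1))R_A$.*

*Proof:* If (19) fails, curve selection gives $z,\epsilon>0$ and an arc on which
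$$R_B+zS_B>(\tau+\epsilon)(R_A+zS_A).\tag{20}$$
On this arc $R_B\sim cs^\beta$ for some $c,\beta>0$, and $R_A=O(s^\beta)$. For each space, let $\bar S,\bar N,\bar R$ be the limits of $S,N,R$ divided by $s^\beta$. By (2) and Fact (iii), for every fixed $t\in(0,1)$,
$$s^{-\beta}D(\theta(s),\theta(ts))\to\bar S\,d(1,t^\beta)+\bar N(1-t^{\beta/2})^2.$$
The limit for B is at most $\tau$ times the limit for A. Dividing by $\log(1/t)$ and letting $t\to0$ gives $\bar S_B\le\tau\bar S_A$. Dividing by $(1-t^{\beta/2})^2$ and letting $t\to1$ gives $\bar R_B\le\tau\bar R_A$. Since $\bar R_B>0$, these contradict (20).

If (ii) fails, choose an arc satisfying (20) with $z=0$ and $\tau=1$. Omitting the $q_k$ that vanish on it, we have
$$I(s)=(1+o(1))\Bigl(\sum_k\dot q_k^2/q_k+2\|\dot\mu\|^2\Bigr).$$
Hence $s^{2-\beta}I(s)\to\beta^2\bar R/2$. Thus $\bar R_B\le\bar R_A$, again a contradiction. ∎

**Theorem 2:** *Let $X_A$ and $X_B$ be tame at $\theta^*$.*

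*(a) Algorithm B is no slower than algorithm A for every admissible penalty if and only if $(\mathrm C_1)$ holds.*

*(b) Condition $(\mathrm C_1)$ holds whenever $X_B$ is obtained from $X_A$ by a mapping, possibly random, that does not depend on $\theta$.*

*(c) If $(\mathrm C_\tau)$ holds and the penalty is admissible, then $\gamma_B\ge\gamma_A$ and*
$$\frac1{\rho_B}-1\ge\frac1\tau\Bigl(\frac1{\rho_A}-1\Bigr).\tag{21}$$
*If also $\gamma_A=\gamma_B<1$, then $K_B\le\tau K_A$. In particular, B is strictly faster when $\tau<1$ and $\gamma_A\le1$.*

*Proof:* For (b), the data-processing inequality applied to the conditional laws gives $D_B\le D_A$. Lemma 3(i) then applies.

For (c), the first inequality in $(\mathrm C_\tau)$ and (3) give $\gamma_B\ge\gamma_A$. (If $R_B$ vanishes identically near $\theta^*$, its exponent is only a convention, and we take it to be $\max\{2,\gamma_A\}$.) They also give $\kappa_B\le\tau\kappa_A$ when the exponents agree. This proves the claim about $K$, and proves (21) when $\rho_A=0$. The case $\rho_A=1$ is trivial.

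Otherwise, define $z>0$ by $2z+z^2=(2w_A+w_A^2)/\tau$. Then $z\le w_A/\tau$. By (4) and (19),
$$\begin{aligned}F&\ge(1-o(1))\,(w_AR_A+w_A^2S_A)\\&\ge(1-o(1))\,\tau^{-1}\bigl[(2w_A+w_A^2)S_B+w_AN_B\bigr]\\&\ge(1-o(1))\,(zR_B+z^2S_B).\end{aligned}$$
Hence $w_B\ge z$, which is (21).

Taking $\tau=1$ proves sufficiency in (a). For necessity, suppose that $(\mathrm C_1)$ fails. There are $z,\epsilon>0$ and an arc on which
$$R_B+zS_B>(1+\epsilon)^2(R_A+zS_A).$$
Choose an integer $p$ so large that $\|\theta-\theta^*\|^p=o(R_B)$ on this arc, and put
$$F=zR_A+z^2S_A+\|\theta-\theta^*\|^p.$$
This objective arises from the penalty $P=L+F$ on $\Theta_0$, with $P=\infty$ elsewhere. The penalty is admissible by the remark following (A3).

By (4), $\omega_A\ge z$ everywhere. On the arc we eventually have $F\le(zR_B+z^2S_B)/(1+\epsilon)$, so $\omega_B\le z/\sqrt{1+\epsilon}$ there. Thus $\rho_B>\rho_A$, and B is slower. ∎

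Lemma 3(ii) delivers only the first half of $(\mathrm C_1)$. At a regular point the second half is automatic, because $S_B=0$. The next theorem shows what can happen without it.

**Theorem 3:** *If (i) both algorithms satisfy (A1)–(A3), and (ii) A has at least as much Fisher information as B, then B is no slower than A, except possibly when $\gamma_A=\gamma_B=1$. In that case*
$$\frac1{\rho_B}\ge\frac2{\sqrt{\rho_A}}-1,\qquad\text{and hence}\qquad\lim_{\epsilon\to0}\frac{n_B(\epsilon)}{n_A(\epsilon)}<2.\tag{22}$$
*The first bound is attained for every $\rho_A\in(0,1)$. The constant 2 cannot be reduced, even for a scalar parameter with strictly larger Fisher information under A.*

*Proof:* By Lemma 3(ii), $R_B\le(1+o(1))R_A$. As in Theorem 2(c), this settles every case except $\gamma_A=\gamma_B=1$. In that case (5) gives
$$2\omega_B+\omega_B^2\ge2F/R_B\ge(2-o(1))F/R_A\ge(2-o(1))\,\omega_A.$$
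Hence $1/\rho_B\ge1+2w_A>\rho_A^{-1/2}$, which proves (22).

For sharpness, take $\Theta=[0,\infty)$, $Y\sim\text{Poisson}(\theta+1)$, $y=0$ and $P=0$. Then $\theta^*=0$ and $F=\theta$. For constants $b,c>0$, let $X_B=(Y,U)$ and $X_A=(Y,V)$, where
$$U\sim\text{Poisson}(c\theta),\qquad V\sim\text{Normal}(\sqrt{b\theta},\tfrac12)$$
are independent of $Y$. Both spaces are tame, with $D_B=c\,d(\theta,\theta')$ and $D_A=b(\sqrt\theta-\sqrt{\theta'})^2$. Direct calculation gives
$$I_B=\frac c\theta,\qquad I_A=\frac b{2\theta},\qquad G_B(\theta)=\frac c{1+c}\,\theta,\qquad G_A(\theta)=\Bigl(\frac b{1+b}\Bigr)^2\theta.$$
The choice $b=2c$ gives equality in the first bound. The choice $b=3c$ gives $I_A>I_B$, while
$$\frac{n_B}{n_A}=\frac{2\log(1+1/(3c))}{\log(1+1/c)}\to2\qquad(c\to0).\qquad∎$$

For a concrete answer to the question in [1], take $c=1/4$ and $b=2/3$. Space A has larger Fisher information at every $\theta>0$, both conditionally and unconditionally. Yet A multiplies the error by $4/25$ at each step, whereas B multiplies it by $1/5$.

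## III. PET RECONSTRUCTION

Let the measurements be independent, with
$$y_m\sim\text{Poisson}(\bar y_m(\lambda)),\qquad\bar y_m(\lambda)=\sum_jp_{mj}\lambda_j+r_m,\qquad\lambda\ge0.$$
Here $p_{mj}\ge0$, the accidental coincidence rates $r_m\ge0$ are known, and each detection probability $a_j=\sum_mp_{mj}$ lies in $(0,1)$.

The complete data of ML-IB split each measurement into its voxel contributions and its accidental coincidences. Those of ML-IA also include the undetected emissions, which are independent Poisson counts with means $(1-a_j)\lambda_j$ [1], [3].

We allow any nonnegative, continuous, convex, subanalytic penalty, such as a quadratic, Huber or total-variation penalty. The M-steps are assumed exact. Define
$$e_j(\lambda)\triangleq\sum_{m:\,y_m>0}p_{mj}\,y_m/\bar y_m(\lambda).$$

**Corollary 1:** *If (i) $\Phi$ has a unique maximizer $\lambda^*$, with $\Phi(\lambda^*)$ finite, and (ii) $\tau\in(0,1)$ is chosen so that*
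$$\tau\ge\max_j\frac{e_j(\lambda^*)}{e_j(\lambda^*)+1-a_j},$$
*then Theorem 2(c) applies with A = ML-IA and B = ML-IB. Thus ML-IB is strictly faster unless both algorithms are superlinear. When $P=0$, ML-IB is always strictly faster, and one may take $\tau=\max_ja_j$.*

*Proof:* Near $\lambda^*$, $\bar y_m>0$ whenever $y_m>0$. So $L$ is analytic there, and (A1) holds. The sublevel sets of $F$ are compact and shrink to $\lambda^*$.

Given $y$, the ML-IB data are independent multinomials. Their probability vectors $\pi_m$ have entries $p_{mj}\lambda_j/\bar y_m$ and $r_m/\bar y_m$. Lemma 1 gives (A3) for both spaces, and (A2) follows.

The identity
$$\sum_jp_{mj}\,d(\lambda_j,\lambda_j')=d(\bar y_m,\bar y_m')+\bar y_m\,\mathrm{KL}(\pi_m\|\pi_m')$$
implies
$$D_B=\sum_{m:\,y_m>0}y_m\,\mathrm{KL}(\pi_m\|\pi_m')\le\sum_je_j(\lambda)\,d(\lambda_j,\lambda_j').$$
Also,
$$D_A=D_B+\sum_j(1-a_j)\,d(\lambda_j,\lambda_j').$$
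Thus $D_B\le(\tau+o(1))D_A$, and Lemma 3 gives $(\mathrm C_\tau)$.

Now let $P=0$. Optimality gives $e_j(\lambda^*)\le a_j$, so $\tau=\max_ja_j$ is allowed. Vary a single coordinate $\lambda_j$. If $\lambda_j^*=0$, then $F=O(\lambda_j)$ and $R_A\ge c\lambda_j$. If $\lambda_j^*>0$, then $F=O((\lambda_j-\lambda_j^*)^2)$ and $R_A\ge c(\lambda_j-\lambda_j^*)^2$. Either way $\gamma_A\le1$. ∎

The corollary permits any number of zero voxels and does not require strict complementarity. For example, suppose that $P=0$, that ML-IA is sublinear in the worst case, and that no voxel has detection probability above $0.2$. Then ML-IB asymptotically needs at most one fifth as many iterations in the worst case.

The one-voxel model $y\sim\text{Poisson}(a\lambda+r)$ of [1] shows that both bounds in Theorem 2(c) are attained.

**Case 1:** If $0<y<r$, then $F\sim a(1-y/r)\lambda$, $S_B\sim ay\lambda/r$, $S_A=S_B+(1-a)\lambda$, and $N=O(\lambda^2)$. Hence $\rho_B=y/r$ and $\rho_A=1-a+a\rho_B$, as found in [1]. The smallest allowed $\tau$ is $a\rho_B/\rho_A$, and it gives equality in (21).

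**Case 2:** If $y=r>0$, then both root-convergence factors equal one. Here $F\sim a^2\lambda^2/(2r)$, $R_B\sim2a\lambda$ and $R_A\sim2\lambda$. Hence $\gamma=1/2$ for both algorithms, and $K_B=\sqrt{r/2}=aK_A$.

## IV. DISCUSSION

For tame hidden data and subanalytic objectives, the advantage of a smaller complete-data space survives boundaries, singular information and nonsmooth penalties at an isolated maximum. Our structural assumptions are stronger than smoothness, so the classical theorem is still needed for merely smooth models at regular points. We make no claim about inexact M-steps, or about two sequences with a common starting point.

Three examples show that the other main restrictions cannot simply be removed. In each, $X_A$ consists of $X_B$ together with independent extraneous data, and every Gaussian component has variance $1/2$.

*Tameness.* Take $F=\theta$ on $[0,\infty)$, as in the proof of Theorem 3. Let B hide one Gaussian with mean $\sqrt\theta$, so that $G_B(\theta)=\theta/4$. Let A also hide a complex Gaussian with mean $\sqrt{c\theta}\exp(\mathrm i\pi\log_4\theta)$. With $\theta'=u^2\theta$, the M-step of A minimizes
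$$u^2+(1-u)^2+c\,g(u),\qquad g(u)=1+u^2-2u\cos(\pi\log_2u)\ge0.$$
As $c\to0$, all minimizers tend to $1/2$, and $\dot g(1/2)=3$. For small $c$ they therefore satisfy $4u-2=-c\,\dot g(u)<0$. The larger space is then strictly faster from every positive starting point. After the substitution $\theta=e^{-1/\zeta}$, all the means are $C^\infty$ at $\zeta=0$. So smoothness cannot replace our structural assumptions.

*Isolation.* On $[0,\infty)^2$, Gaussian data with linear means realize
$$F=\theta_2^2,\qquad D_B=\|\Delta\|^2,\qquad D_A=D_B+(\Delta_1+\Delta_2)^2,$$
where $\Delta=\theta'-\theta$. Every step of A has $\Delta_1=-\Delta_2/2\ge0$, so only its constant sequence converges to the origin. Algorithm B has the sequence $(0,2^{-i})$. The worst-case comparison at this common fixed point is therefore reversed.

*Measuring the objective.* If $F\asymp\|\theta-\theta^*\|^p$, then the root-convergence factor of the parameters is $\rho^{1/p}$, and Theorem 2 orders these factors too. Without such a relation it need not. On $\mathbb R^2$, put $\psi=(\theta_1,\theta_2^3)$ and $\Delta=\psi'-\psi$. Gaussian data with means linear in $\psi$ realize
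$$F=\|\psi\|^2,\qquad D_B=(\Delta_1+\Delta_2/3)^2,\qquad D_A=D_B+(\Delta_1-\Delta_2/3)^2.$$
Algorithm B contracts $\psi$ along $(1,1/3)$ by the factor $10/19$. Algorithm A contracts the two coordinates of $\psi$ by $2/3$ and $2/11$. So B is faster in objective value, as Theorem 2 requires. In terms of $\theta$, however, the root-convergence factor of B is $(10/19)^{1/3}$, which exceeds the factor $2/3$ of A. At a singular maximum, parameter error can thus rank the algorithms differently in different coordinates, whereas the objective gives a ranking that does not depend on coordinates.
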